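\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algorithmicx}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\OPT}{\mathsf{OPT}}

\title{On Optimal Competitive Paging with Unknown and Changing Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Competitive algorithms for weighted paging need the cost of every page, but a cache sees a cost only when it pays for a miss. For $n$ unit-size pages with fixed unknown mean costs, a cache of size $k$ and $T$ adversarial requests, the best known guarantee is $O(\log k)\cdot\OPT+\widetilde O(\sqrt{nT})$, due to Levy, Touitou and Rosenberg. It does not cover costs that change over time or pages of different sizes.

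We determine the optimal horizon-free guarantee up to universal constants. For fixed costs it is $\Theta(\log k)\cdot\OPT+\Theta(n)$. More generally, suppose that pages have arbitrary sizes, that each miss can be served by one of $m$ models, and that the mean costs change by more than a factor of two $S$ times, of which $D$ are decreases. We give a polynomial-time $O(\log k)$-competitive algorithm with additive term $O(mn+S+\min(n,S)\log k+mkD)$. It knows none of $n,T,S,D$. Each of the four terms is necessary for any finite competitive ratio.
\end{abstract}

\section{Introduction}

In weighted paging, an arbitrary sequence of requests is served with a cache of size $k$, and the total cost of fetching pages is compared with the offline optimum $\OPT$. With known costs, the best randomized competitive ratio is $\Theta(\log k)$, even for pages of different sizes \citep{fiat1991,bansal2012a,adamaszek2018}. In many systems the costs are not known. A memory block may or may not be found in a shared lower-level cache, and the time needed to regenerate a language model response depends on the model and on its load. Such costs are random, and their means move with the workload.

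\citet{levy2024} introduced weighted paging with unknown weights. For unit-size pages and fixed means they proved the bound $O(\log k)\cdot\OPT+\widetilde O(\sqrt{nT})$, and they proposed extending the approach to other online problems with sampled costs. Their work leaves open whether the additive term has to grow with $T$ once a ratio of $O(\log k)$ is allowed. It also leaves open what can be achieved when the means change or the pages have sizes.

We answer these questions with an idea from the work of \citet{zhu2023} on caching and model multiplexing under i.i.d.\ queries. They keep a deliberately low cost estimate for every query and model, and use the smallest estimate of a query both to select its model and to decide whether it stays in the cache. A low estimate corrects itself: it causes a miss, and the miss supplies a sample of the very cost that was underestimated. Using this idea against an adversary raises three difficulties.
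\begin{itemize}
\item \textbf{Costs of every scale.} Additive confidence intervals lead to $\sqrt T$, and union bounds lead to logarithms. A competitive algorithm only needs each mean up to a constant factor. We build an estimator that pays $O(1)$ for each factor-two change of the mean, however small the mean is, and whose expectation stays low at all times.
\item \textbf{Decreases hidden by the cache.} When a cached page becomes cheap, its estimate is too high and no miss corrects it. We re-examine pages at a rate set by the pressure on the cache, which requires no knowledge of the number of changes.
\item \textbf{Feedback from rounding.} Randomized caching algorithms round a fractional solution, and the rounding may evict exactly those pages whose costs are underestimated. We sample each page with the probability that the rounding evicts it, using independent randomness.
\end{itemize}
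The resulting algorithm satisfies
\[
\E[\ALG]\le O(\log k)\cdot\OPT+O\big(mn+S+\min(n,S)\log k+mkD\big),
\]
and we prove a matching lower bound. In the model of \citet{levy2024}, this replaces $\widetilde O(\sqrt{nT})$ by $O(n)$. The bound also separates the two directions of change. Apart from the first change of each page, an increase costs $\Theta(1)$, while a decrease costs $\Theta(mk)$.

Section~\ref{sec:form} defines the problem. Section~\ref{sec:known} treats caching when a price is announced at every request. Section~\ref{sec:unknown} learns these prices and states the upper and lower bounds. Appendix~\ref{app:disc} discusses other cost conventions, and the remaining appendices contain the proofs.

\subsection{Related work}

\paragraph{Competitive caching with known costs.}
Deterministic algorithms for weighted and variable-size caching age the cached pages at a common rate per unit of size \citep{cao1997,young2002}. Randomized algorithms round a fractional primal-dual solution \citep{bansal2012a,bansal2012b,adamaszek2018}. \citet{even2018} obtain the ratio $O(\log k)$ when the cost of the requested page may change and the new cost is revealed. Section~\ref{sec:known} is a discrete variant of these algorithms and borrows their knapsack-cover constraints and their balancing over size and cost classes. We claim no new ratio there. We prove it in full because we need its internal clock. Recent work on weighted paging with delay or with predictions \citep{born2026,chawla2026} also takes the weights as given.

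\paragraph{Caching with learned costs.}
The closest work is \citet{levy2024}. They already run a fractional algorithm on lower confidence bounds, and they already keep its samples independent of the rounding. Their rounding uses upper confidence bounds, which cease to be valid when a mean increases. The $\sqrt{nT}$ bandit lower bound that they cite concerns competitive ratio one, so it does not conflict with our result. \citet{zhu2023} prove $\sqrt T$ regret against the best fixed cache for i.i.d.\ queries. That line of work has been extended to variable sizes \citep{yang2025} and to semantic caches \citep{atalar2026}. Our requests are adversarial, and our benchmark changes its cache freely.

\paragraph{Estimation and non-stationary bandits.}
Algorithms for non-stationary bandits revisit arms that looked bad and restart when a test fails \citep{auer2019,wei2021}. Our audits and restarts have the same purposes. We also use three standard tools: turning bounded observations into bits \citep{agrawal2012}, estimating a mean from the waiting time for a fixed number of successes \citep{dagum2000}, and the covering argument behind the Hardy--Littlewood maximal inequality.

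\section{Formulation}\label{sec:form}

\subsection{Caching with unknown costs}

The cache has integer capacity $k\ge2$ and starts empty. Page $p$ has size $s(p)\in[1,k]$, and the total size in the cache may never exceed $k$. In round $t\in[T]$, a page $p_t$ is requested and must be in the cache when it is served. There are $n$ distinct requested pages. Evictions are free and may be made at any time.

A page can be fetched through any of $m\ge1$ models. We call a pair $\alpha=(p,i)$ of a page and a model an \emph{arm}. Fetching $p$ through model $i$ in round $t$ has an independent random cost in $[0,1]$ with mean $w_t(p,i)$. The requests and the cost distributions are arbitrary and fixed in advance. Weighted paging is the case of unit sizes and $m=1$.

An online algorithm learns of a page and its size at its first request, and it observes only the costs that it pays. Its total cost is $\ALG$. It may make any finite number of fetches of known pages in a round. Our lower bound allows this freedom, while our algorithm fetches only the requested page, and only on a miss. The benchmark $\OPT$ is the least expected cost of a fixed schedule chosen with knowledge of all requests and all means.

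\subsection{Changing costs}

An interval of rounds is \emph{stable} for arm $\alpha$ if $w_u(\alpha)\le 2w_t(\alpha)$ for all $u,t$ in it. It is \emph{rising} if this inequality holds whenever $u\le t$. Let $S_\alpha$ be the least number of cuts that divide $[T]$ into stable intervals, and let $D_\alpha$ be the least number that divide it into rising intervals. The numbers of \emph{shifts} and \emph{drops} are
\[
S=\sum_\alpha S_\alpha,\qquad D=\sum_\alpha D_\alpha .
\]
We have $D_\alpha\le S_\alpha$, and $S_\alpha$ is at most the number of times that the mean of $\alpha$ changes. Fluctuations within a factor of two are not counted.

We write $H_j=\sum_{h=1}^j1/h$, with $H_0=0$. The letters $C,C'$ denote positive universal constants, which we have not optimized.

\section{Caching with Announced Prices}\label{sec:known}

Let $t^+$ be the next round after $t$ that requests $p_t$, or $T+1$ if there is none. \emph{Stay $t$} is the period between these two requests. It opens at the end of round $t$, closes at the start of round $t^+$, and has size $s(p_t)$. In this section, a \emph{price} $v_t\in\{0\}\cup\{1,4^{-1},4^{-2},\dots\}$ is announced when stay $t$ opens.

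A stay has an \emph{age} $a_t$, initially zero, and a \emph{level}
\[
j_t=\max\{j\in\{0,\dots,k\}: v_tH_j\le a_t\}.
\]
An open stay is \emph{active} if $j_t<k$. A stay of price zero is therefore never active. In round $u$, with $A$ denoting the current set of active stays, define the overflow and, when it is positive, the aging rates:
\[
\Delta=s(p_u)+\sum_{t\in A}s(p_t)-k,\qquad r_t=\min\big(1,s(p_t)/\Delta\big).
\]
Algorithm~\ref{alg:known} simulates $k$ caches, called \emph{replicas}. To \emph{mark} a stay in a replica means to evict its page from that replica until the stay closes. A stay of level $k$ is marked in every replica. The rule for marking active stays is deterministic and is given in Appendix~\ref{app:known}.

\begin{algorithm}[!htbp]
\caption{Caching with announced prices, round $u$}\label{alg:known}
\begin{algorithmic}[1]
\State Close the open stay of $p_u$, if there is one, and update the marks.
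\State \textbf{While} $\Delta>0$ and $\sum_{t\in A}r_tj_t<7k$:
\State \quad Run a continuous clock, increasing $a_t$ at rate $r_t$ for every $t\in A$, until a level changes.
\State \quad Update $A$, $\Delta$, the rates and the marks.
\State After $p_u$ is served, receive $v_u$ and open stay $u$.
\end{algorithmic}
\end{algorithm}

Let $\Lambda$ be the total time for which the clock runs. Outside the algorithm, $a_t$ and $j_t$ denote final values, and $M_t$ is the number of replicas in which stay $t$ is marked before it closes.

\begin{theorem}\label{thm:known}
For every sequence of requests and prices, the following hold.
\begin{enumerate}
\item[(a)] When $p_u$ is served, in each replica the unmarked open stays have total size at most $k-s(p_u)$.
\item[(b)] $a_t\le v_tH_k$ for every $t$, and $\sum_ta_t\le(k+1)\Lambda$.
\item[(c)] $\sum_t v_tM_t/k\le C\Lambda$.
\item[(d)] Fix any feasible schedule. Let $\mathcal E$ be the set of stays $t$ such that the schedule lacks $p_t$ when it serves some round strictly between $t$ and $t^+$. Then $\Lambda\le\sum_{t\in\mathcal E}a_t$.
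\end{enumerate}
\end{theorem}

Appendix~\ref{app:known} gives the proof. The statements are deterministic, so they remain true when prices are chosen adaptively. By (b) and (d), a high price matters only on stays that the benchmark evicts, and the harm it does is measured by the age. We will use the age to decide when a price has to be checked.

\section{Optimal Caching with Unknown Costs}\label{sec:unknown}

\subsection{Estimating the cost of one arm}

Each arm has an estimator that receives a stream of bits and divides it into \emph{phases}. A \emph{gap} is a possibly empty run of zeros together with the one that ends it. Suppose that the completed gaps of the current phase have lengths $G_1,\dots,G_b$. The current estimate is
\begin{equation}\label{eq:est}
\ell_b=\begin{cases}0,& b<2,\\[2pt]
\displaystyle\min_{2\le d\le b}\frac{d}{G_{b-d+1}+\dots+G_b},& b\ge2.\end{cases}
\end{equation}
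Note that $\ell_b\le1$. Gap $b$ is \emph{covered} if $\ell_{b-1}G_b\ge\theta$, where $\theta=2^{-19}$. If, on completing gap $b$, fewer than $b/2-2$ gaps of the phase are covered, then the phase ends and a new one starts with no data.

Because \eqref{eq:est} is a minimum over all recent windows, the estimate falls after two long gaps and then remains low. A covered gap is one for which the estimate accounts for a constant fraction of the observed cost. The estimator restarts only when too few gaps are covered.

\subsection{Joint caching and model selection}

Algorithm~\ref{alg:main} follows one random replica $\omega^\star$. Each stay also draws its own random replica, called its \emph{monitor}, and a cost is recorded only if the monitor evicted the page. Each page $p$ has a timer $\tau(p)$ and each arm $\alpha$ has a counter $\kappa(\alpha)$, all initially zero. The \emph{offer} of an arm is zero if its counter is positive, and is its current estimate otherwise.

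\begin{algorithm}[!htbp]
\caption{Caching with unknown and changing costs}\label{alg:main}
\begin{algorithmic}[1]
\State Draw $\omega^\star$ uniformly from $[k]$. Whenever an open stay $t$ is marked in $\omega^\star$ or in its monitor $\omega_t$, evict $p_t$.
\State \textbf{For} $u=1,2,\dots$:
\State \quad Receive $p=p_u$ and run lines 1--4 of Algorithm~\ref{alg:known}.
\State \quad \textbf{If} $p$ is new: fetch it through model $1$.
\State \quad \textbf{Else}, with $t$ the stay of $p$ that has just closed:
\State \qquad If $p$ is not in the cache, fetch it through model $i_t$ and observe the cost $c$.
\State \qquad If stay $t$ was marked in $\omega_t$, record a $\mathsf{Bern}(c)$ bit for arm $(p,i_t)$. If this bit is one and $\kappa(p,i_t)>0$, decrease $\kappa(p,i_t)$ by one.
\State \qquad Add $a_t$ to $\tau(p)$. If $\tau(p)\ge mk$, \emph{audit} $p$: set $\tau(p)=0$ and $\kappa(p,i)=3$ for all $i$.
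\State \quad Serve $p$. Let $i_u$ be a model with the smallest offer for $p$. Let $v_u$ be this offer rounded down to a power of $4$, or zero if the offer is zero.
\State \quad Draw $\omega_u$ uniformly from $[k]$, and open stay $u$ with price $v_u$.
\end{algorithmic}
\end{algorithm}

Theorem~\ref{thm:known}(a) shows that the capacity is respected. Round $u$ has at most $nk$ level changes and takes a number of arithmetic operations polynomial in $u,k,m$. Line 9 is the rule of \citet{zhu2023}: the smallest of the low estimates selects the model and also sets the value of keeping the page.

\begin{theorem}\label{thm:upper}
On every instance, Algorithm~\ref{alg:main} satisfies
\[
\E[\ALG]\le C\Big(H_k\cdot\OPT+mn+S+H_k\min(n,S)+mkD\Big).
\]
\end{theorem}

We prove this in Appendix~\ref{app:upper}. Underestimates are paid for by restarts, of which there are $O(mn+S)$ in expectation. An overestimate left behind by a drop is removed by an audit after it has produced $O(mk)$ units of age. The audits cost $O(\Lambda)$ in total, so they change the competitive ratio only by a constant factor.

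\subsection{Lower bound}

\begin{theorem}\label{thm:lower}
Fix integers $k\ge2$, $m\ge1$, $n\ge2k$ and $S\ge D\ge0$. Suppose that an online algorithm satisfies $\E[\ALG]\le\rho\cdot\OPT+R$, with $\rho,R$ finite, on all unit-size instances with at most $n$ pages, $S$ shifts and $D$ drops. Then $\rho\ge H_k$ and
\[
R\ge C'\Big(mn+S+H_k\min(n,S)+mkD\Big).
\]
\end{theorem}

The constructions are in Appendix~\ref{app:lower}. The algorithm may know $n,S,D$, and the bound on $R$ does not depend on $\rho$. Hence neither this knowledge nor a larger ratio can improve the additive term of Theorem~\ref{thm:upper} by more than a constant factor.

\section{Conclusions}

We have determined, up to constants, the competitive ratio and the horizon-free additive term of caching when costs are unknown, changing and seen only on misses. Several questions remain.
\begin{itemize}
\item Our constants are large. Can the ratio be brought within a factor $1+\epsilon$ of the ratio for known costs, with an additive term of the same order?
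\item Our algorithm sometimes evicts a page while there is still room for it. Does the same bound hold for an algorithm that evicts only when it must?
\item What is the optimal additive term for the $k$-server problem on a graph with unknown and changing edge lengths?
\end{itemize}

\newpage
\appendix
\section*{Appendix}

\section{Discussions on the Cost Convention and on Gradual Change}\label{app:disc}

\paragraph{Paying at eviction.}
\citet{levy2024} have unit sizes, $m=1$ and fixed means, and they charge the cost and reveal a sample when a page is evicted. Algorithm~\ref{alg:main} never records the first fetch of a page. It can therefore run in their model by treating the sample from each eviction as the cost of the next fetch. It evicts each page at most as often as it fetches it, so its expected cost is at most $C(\E[\Lambda]+n)$ by \eqref{eq:first} below. Every stay in $\mathcal E$ contains its own eviction by the benchmark. Theorem~\ref{thm:known}(b,d) and Lemma~\ref{lem:low} then give $\E[\Lambda]\le126H_k\OPT$ for their definition of $\OPT$. Thus the bound $O(\log k)\cdot\OPT+O(n)$ holds in their model.

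\paragraph{Bounded variation.}
Suppose that $T$ and a positive bound $V\ge\sum_{\alpha,t}|w_{t+1}(\alpha)-w_t(\alpha)|$ are known. For $\delta\in(0,1]$, run the algorithm with each cost $c$ replaced by $(c+\delta)/2$. In a greedy division into stable intervals, each cut now uses more than $\delta$ of the variation, so $S\le V/\delta$. Some optimal schedule makes at most $T$ fetches, so the new optimum is at most $\OPT+\delta T$. Taking $\delta=\sqrt{mkV/(H_kT)}$ in Theorem~\ref{thm:upper} gives
\[
\E[\ALG]\le C\big(H_k\OPT+mn+\sqrt{mkH_kVT}\big).
\]
If this $\delta$ exceeds one, the same bound follows from $\ALG\le T$.

\section{Proof of Theorem~\ref{thm:known}}\label{app:known}

\begin{proof}
\textbf{Ages and the clock.}
A stay ages only while $a_t<v_tH_k$, which gives the first claim of (b).

Consider a moment in round $u$ at which the clock runs. Since $s(p_u)\le k$, the set $A$ has total size at least $\Delta$. Take an inclusion-minimal $B\subseteq A$ of total size at least $\Delta$. Removing one element of $B$ leaves size less than $\Delta$, so $\sum_{t\in B}r_t\le2$. The set $A\setminus B$ has total size at most $k-s(p_u)\le k-1$, and so has at most $k-1$ elements. Hence
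\begin{equation}\label{eq:rates}
\sum_{t\in A}r_t\le k+1 .
\end{equation}
Integrating over the clock gives the second claim of (b).

A feasible schedule holds $p_u$ when it serves round $u$. The stays of $A$ whose pages it lacks at that time have total size at least $\Delta$, so their rates sum to at least one. All of them belong to $\mathcal E$. Integrating gives (d).

Passing from level $j$ to level $j+1$ takes $v_t/(j+1)$ units of age. Therefore the final value of $\sum_tv_tj_t$ is at most the integral over the clock of $\sum_{t\in A}r_t(j_t+1)$. The loop condition and \eqref{eq:rates} yield
\begin{equation}\label{eq:frac}
\sum_tv_tj_t\le(7k+k+1)\Lambda\le9k\Lambda .
\end{equation}

\medskip\noindent\textbf{The marking rule.}
An active stay of level $j$ owns $j$ \emph{tokens}, each carrying the size and price of the stay. A token is inserted when the level increases to a value below $k$. The tokens are deleted one at a time when the stay closes or reaches level $k$. Thus stay $t$ causes at most $2j_t$ token operations. We say that price $4^{-c}$ is in \emph{price class} $c$, and that sizes in $[2^\sigma,2^{\sigma+1})$ are in \emph{size class} $\sigma$. The \emph{charge} of a mark is the price of its stay. The algorithm makes the marks required by both of the following lemmas.

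\begin{lemma}\label{lem:small}
Let $J_\sigma$ be the current number of tokens in size class $\sigma$. One can maintain that every replica has at least $\lfloor J_\sigma/k\rfloor$ marked active stays of size class $\sigma$, at a charge of at most $3v$ per operation on a token of price $v$.
\end{lemma}

\begin{proof}
Fix $\sigma$. Divide $\{1,\dots,J_\sigma\}$ into consecutive ranges, one for each price class from the most expensive to the cheapest, with lengths equal to their numbers of tokens. Let the quota $q_c(\omega)$ be the number of integers in range $c$ that are congruent to $\omega$ modulo $k$. For fixed $c$, any two quotas differ by at most one, and $\sum_cq_c(\omega)\ge\lfloor J_\sigma/k\rfloor$. We assign each stay to as many distinct replicas as it has tokens, so that replica $\omega$ receives exactly $q_c(\omega)$ stays of class $c$. A stay is marked in every replica to which it is ever assigned.

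When a token of class $c_0$ is inserted, assign its stay to one more replica. When one is deleted, remove one assignment of its stay. Range $c_0$ changes in length by one, each cheaper range moves by one, and the other ranges do not change. Hence in each class $c\ge c_0$, either all quotas are met, or one replica $\omega$ has one stay too many and one replica $\omega'$ has one too few. In the latter case $q_c(\omega)+1>q_c(\omega')-1$, so some stay of class $c$ is assigned to $\omega$ and not to $\omega'$. Move it to $\omega'$. The total charge is at most $2v+v\sum_{h\ge1}4^{-h}\le3v$.
\end{proof}

\begin{lemma}\label{lem:large}
One can maintain the following for all $x>0$ at once: if at least $k$ tokens have size at least $x$, then every replica has a marked active stay of size at least $x$. The charge is at most $8v$ per operation on a token of price $v$.
\end{lemma}

\begin{proof}
Add $k$ permanent dummy tokens of size zero in class $-1$. Order all tokens by size, breaking ties by order of creation. Let $Q_c$ consist of the $k$ largest tokens among price classes at most $c$. A token of $Q_c$ whose class is less than $c$ also lies in $Q_{c-1}$, and we call it \emph{inherited}. We maintain bijections $f_c:Q_c\to[k]$, with $f_{-1}$ fixed, such that $f_c=f_{c-1}$ on inherited tokens. For each token $y\in Q_c$ of class $c\ge0$, we mark its stay in replica $f_c(y)$. For large $c$, the set $Q_c$ consists of the $k$ largest tokens overall, and each of them has kept the replica given to it in its own class. This implies the stated property.

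An operation in class $c_0$ leaves $Q_c$ unchanged for $c<c_0$ and exchanges at most one element of each other $Q_c$. Update the maps in increasing order of $c$, as follows. Inherited tokens take their new values under $f_{c-1}$. A token of class $c$ that remains in $Q_c$ keeps its replica unless an inherited token has taken it. The other tokens fill the free replicas.

Let $e_c$ be the number of pairs $(y,f_c(y))$ that were not present before the update. At most one of them has a token that is new to $Q_c$, and at most $e_{c-1}$ others have an inherited token. Each remaining new pair has a token of class $c$ that was displaced by one of these at most $e_{c-1}+1$ pairs. So $e_c\le2e_{c-1}+2$. Since $e_{c_0-1}=0$, we get $e_{c_0+h}\le2^{h+2}$. The charge is at most $v\sum_{h\ge0}4^{-h}2^{h+2}=8v$.
\end{proof}

Marking a stay of level $k$ in all replicas has charge at most $kv_t=v_tj_t$. Together with the two lemmas, this gives $\sum_tv_tM_t\le(2\cdot11+1)\sum_tv_tj_t$. Now (c) follows from \eqref{eq:frac}.

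\medskip\noindent\textbf{Feasibility.}
Open stays that are not active are marked everywhere. So (a) holds if the loop ends with $\Delta\le0$. Otherwise it ends with
\[
\sum_{t\in A}\min(s(p_t),\Delta)\,j_t\ge7k\Delta,
\]
and we must show that each replica has marked active stays of total size at least $\Delta$. If at least $k$ tokens have size at least $\Delta$, this follows from Lemma~\ref{lem:large}. If not, the tokens of size less than $\Delta$ have total size at least $6k\Delta$, and so $\sum_{\sigma:2^\sigma<\Delta}2^\sigma J_\sigma\ge3k\Delta$. By Lemma~\ref{lem:small}, the marked active stays in each replica have total size at least
\[
\sum_{\sigma\ge0:\,2^\sigma<\Delta}2^\sigma\Big(\frac{J_\sigma}{k}-1\Big)\ge3\Delta-2\Delta=\Delta .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
We first prove two lemmas about a single arm $\alpha$, and write $w_u=w_u(\alpha)$. Whether a bit is recorded for $\alpha$ in round $u$ is decided before the cost of that round is drawn. Given everything that precedes this draw, a recorded bit equals one with probability $w_u$. The two lemmas use no other property of the algorithm.

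\begin{lemma}\label{lem:phases}
Let $Z$ be a fixed interval of rounds on which $W/4\le w_u\le W$, where $0\le W\le1$. The expected number of phases that receive a bit during $Z$ is at most $3$.
\end{lemma}

\begin{proof}
If $W=0$, no phase ends during $Z$. Let $W>0$. We show that a phase whose first bit is recorded in $Z$ ends within $Z$ with conditional probability at most $1/2$. Then at most two phases start in $Z$ in expectation, and at most one other is in progress when $Z$ begins.

Condition on the history before the first bit of the phase. Take all bits recorded in $Z$ from this one on, and append independent $\mathsf{Bern}(W)$ bits. Each bit of this infinite stream has conditional mean in $[W/4,W]$. Let $G_1,G_2,\dots$ be its gap lengths, and call gap $g$ \emph{short} if $G_g<2^{-12}/W$. Consider the events
\begin{align*}
E_1&=\{G_1+\dots+G_b\le24b/W\text{ for all }b\ge1\},\\
E_2&=\{\text{at most $b/4$ of the first $b$ gaps are short, for all }b\ge1\}.
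\end{align*}
If $X$ is the number of ones among the first $N=\lfloor24b/W\rfloor$ bits, then $\E[2^{-X}]\le(1-W/8)^N$. So $E_1$ fails at $b$ with probability
\[
\Prb(X\le b-1)\le2^{b-1}e^{1/8}e^{-3b}\le10^{-b}.
\]
Each gap is short with conditional probability at most $2^{-12}$, so $E_2$ fails at $b$ with probability at most $2^b(2^{-12})^{b/4}=4^{-b}$. Thus $\Prb(E_1\cap E_2)\ge1-1/9-1/3>1/2$.

Assume both events, and fix $b$. Define $\ell_g$ from this stream by \eqref{eq:est}. Call an index $g\in\{2,\dots,b\}$ \emph{low} if $\ell_g<W/96$. A low index is the right end of a window of $d$ gaps whose total length exceeds $96d/W$. Choose such a window for the largest low index, then for the largest low index to the left of that window, and so on. These windows are disjoint and contain all low indices. By $E_1$, they contain at most $(W/96)(24b/W)=b/4$ indices.

If $3\le g\le b$, index $g-1$ is not low and gap $g$ is not short, then $\ell_{g-1}G_g\ge2^{-12}/96\ge\theta$. Hence at least $b-2-b/4-b/4=b/2-2$ of the first $b$ gaps are covered. This holds for every $b$, so the phase does not end within $Z$.
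\end{proof}

Fix a division of $[T]$ into $D_\alpha+1$ rising intervals, which we call the \emph{runs} of $\alpha$. For $u$ in a run that starts at $t_0$, let $W_u$ be $\max_{t_0\le t\le u}w_t$ rounded up to a power of two, with $W_u=0$ if this maximum is zero. Since the run is rising, $W_u/4\le w_u\le W_u\le1$. A \emph{block} is a maximal subinterval of a run on which $W_u$ is constant. Lemma~\ref{lem:phases} applies to every block.

On the intersection of a run with a stable interval, the running maximum grows by a factor of at most two, so $W_u$ takes at most two values. Hence $\alpha$ has at most $2(S_\alpha+D_\alpha+1)$ blocks. If $\Phi$ is the number of nonempty phases over all arms, then
\begin{equation}\label{eq:phases}
\E[\Phi]\le6(mn+2S).
\end{equation}

Let $\hat w_t(\alpha)$ be the estimate of $\alpha$ at the end of round $t$. If $t$ lies in the run that starts at $t_0$, call $t$ \emph{informed} for $\alpha$ if $t_0=1$ or if at least three ones are recorded for $\alpha$ during $[t_0,t]$.

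\begin{lemma}\label{lem:low}
For every fixed round $t$ in the run that starts at $t_0$,
\[
\E\big[\hat w_t(\alpha)\,\one(t\text{ is informed})\big]\le126\max_{t_0\le u\le t}w_u .
\]
\end{lemma}

\begin{proof}
Let $W=W_t$, and consider only bits recorded during $[t_0,t]$. If $W=0$, none of them is a one and the left side is zero. Let $W>0$. Call a bit an \emph{anchor} if it is the first bit of a phase, or if it directly follows the first one recorded during $[t_0,t]$.

Suppose that $t$ is informed and $\hat w_t(\alpha)\ge y>0$. We claim that, for some $d\ge2$,
\begin{equation}\label{eq:anchor}
\text{there are at least $d$ ones among the first $\lfloor d/y\rfloor$ bits starting from some anchor.}
\end{equation}
If the first bit of the current phase is recorded during $[t_0,t]$, use in \eqref{eq:est} the window of all its completed gaps. Otherwise $t_0>1$, and the phase contains all bits recorded during $[t_0,t]$, including at least three ones. Then use the window of completed gaps after the first of these ones. This proves the claim.

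Fix $d$ and put $N=\lfloor d/y\rfloor$. Call a bit \emph{leading} if it is among the first $N$ bits starting from some anchor and all earlier bits from that anchor on are zero. Whether a bit is leading is known before it is drawn. A phase can end only at a one, so the leading bits that come from the start of a phase belong to that phase.

By Lemma~\ref{lem:phases}, a block with value $W'$ contains at most $3N$ such bits in expectation, and each is a one with conditional probability at most $W'$. The nonzero values of the blocks that meet $[t_0,t]$ are distinct powers of two, so they sum to at most $2W$. The one remaining anchor contributes at most $N$ leading bits. The expected number of leading ones is therefore at most $6NW+NW=7NW$.

Event \eqref{eq:anchor} requires a leading one that is followed by at least $d-1$ ones within the next $N$ bits. Given the history up to the leading one, this has probability at most $(NW)^{d-1}/(d-1)!$. Thus \eqref{eq:anchor} has probability at most
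\[
\frac{7(NW)^d}{(d-1)!}\le7d\Big(\frac{eW}{y}\Big)^d .
\]
For $y\ge2eW$, the sum over $d\ge2$ is at most $42(eW/y)^2$. Integrating the tail bounds the expectation by $2eW+21eW\le63W$. Finally, $W\le2\max_{t_0\le u\le t}w_u$.
\end{proof}

\noindent\textbf{From the cost to the recorded ones.}
Draw in advance the cost of fetching $p_u$ through each model in each round $u$, together with the randomness for the bits. The prices, marks, estimates and selected models are then functions of these draws and of the monitors. They do not depend on $\omega^\star$, and they do not depend on $\omega_t$ before round $t^+$.

Let $t^+\le T$. Given $v_t$, $i_t$ and the marks of stay $t$, each of $\omega^\star$ and $\omega_t$ is therefore a marked replica with probability $M_t/k$. Call the stay \emph{sampled} if $\omega_t$ is marked. Round $t^+$ is a miss only if $\omega^\star$ or $\omega_t$ is marked, and its pre-drawn costs are independent of all these variables. Let $Y$ be the total number of recorded ones. We obtain
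\begin{equation}\label{eq:ones}
\E[\ALG]\le n+2\sum_{t:\,t^+\le T}\E\Big[\frac{M_t}{k}\,w_{t^+}(p_t,i_t)\Big]=n+2\E[Y].
\end{equation}
In the same way, Theorem~\ref{thm:known}(c) gives
\begin{equation}\label{eq:sampled}
\E\Big[\sum_{t\text{ sampled}}v_t\Big]\le\E\Big[\sum_t v_tM_t/k\Big]\le C\,\E[\Lambda].
\end{equation}

\noindent\textbf{From the recorded ones to the clock.}
The number $Y$ equals the number of completed gaps. A phase with $b$ completed gaps did not end at gap $b-1$, so at least $(b-1)/2-2$ of its gaps are covered. Summing over phases,
\[
Y\le2\cdot\#\{\text{covered gaps}\}+5\Phi .
\]
Call a gap \emph{audited} if the counter of its arm is positive when its final one is recorded. Each audited gap decreases a counter, and each audit adds at most $3m$ to the sum of the counters. By Theorem~\ref{thm:known}(b), there are at most $(k+1)\Lambda/(mk)$ audits. So at most $6\Lambda$ gaps are audited.

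Consider a covered gap $b$ of arm $(p,i)$ that is not audited. A counter decreases only at a one, so the counter was zero throughout this gap. Each of the $G_b$ bits of the gap comes from a different sampled stay $t$ of $p$ with $i_t=i$. The estimate and counter of the arm change only in rounds that request $p$. Hence the offer of the arm was $\ell_{b-1}$ when stay $t$ opened, and it was the smallest offer. This gives $v_t\ge\ell_{b-1}/4$, so the prices of these $G_b$ stays sum to at least $\theta/4$. Different gaps use different stays, and therefore
\[
Y\le12\Lambda+\frac8\theta\sum_{t\text{ sampled}}v_t+5\Phi .
\]
Combining this with \eqref{eq:phases}, \eqref{eq:ones} and \eqref{eq:sampled} gives
\begin{equation}\label{eq:first}
\E[\ALG]\le C\big(\E[\Lambda]+mn+S\big).
\end{equation}

\noindent\textbf{From the clock to the optimum.}
The audits limit the age that can accumulate while an estimate is out of date.

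\begin{lemma}\label{lem:audit}
Fix a run of an arm $\alpha=(p,i)$. The stays of $p$ that open in uninformed rounds of this run have total age at most $mk+H_k$.
\end{lemma}

\begin{proof}
The uninformed rounds form an initial part of the run, so these stays $t_1<\dots<t_r$ are consecutive stays of $p$. Let $h<r$ be the least index such that $p$ is audited in round $t_{h+1}$, and let $h=r$ if there is none. The ages of $t_1,\dots,t_{h-1}$ are added to the timer without causing an audit, so their sum is less than $mk$. Also $a_{t_h}\le H_k$. After the audit, $\kappa(\alpha)$ remains positive until three more ones are recorded for $\alpha$, and in particular in all later uninformed rounds of the run. The stays $t_{h+1},\dots,t_r$ thus have price zero and age zero.
\end{proof}

Apply Theorem~\ref{thm:known}(d) to an optimal schedule. This schedule, and hence $\mathcal E$, is not random. We associate a fetch of the schedule with each $t\in\mathcal E$. If $t^+\le T$, we take a fetch of $p_t$ made after serving round $t$ and before serving round $t^+$. If $t^+=T+1$, we take the first fetch of $p_t$. All these fetches are distinct. Let $u(t)$ and $\alpha(t)$ be the round and arm of the fetch, so that
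\[
\sum_{t\in\mathcal E}w_{u(t)}(\alpha(t))\le\OPT .
\]
We split $\mathcal E$ into three deterministic sets.
\begin{enumerate}
\item Stays with $t^+=T+1$ whose page has an arm with $S_\alpha>0$. There are at most $\min(n,S)$ of these, and each has age at most $H_k$.
\item Stays with $t^+\le T$ for which $t$ and $u(t)$ lie in different runs of $\alpha(t)$. A cut of an arm lies between $t$ and $t^+$ for at most one stay of its page. So there are at most $D$ of these, and each has age at most $H_k$.
\item All other stays. Here either $u(t)\ge t$ lies in the same run of $\alpha(t)$ as $t$, or all of $[T]$ is stable for $\alpha(t)$. In both cases the maximum in Lemma~\ref{lem:low} is at most $2w_{u(t)}(\alpha(t))$.
\end{enumerate}
The price $v_t$ is at most the estimate of every arm of $p_t$, including the arm used by the optimum. So $a_t\le H_k\hat w_t(\alpha(t))$. For a stay in the third set, Lemma~\ref{lem:low} gives
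\[
\E\big[a_t\,\one(t\text{ is informed for }\alpha(t))\big]\le252H_k\,w_{u(t)}(\alpha(t)).
\]
Uninformed rounds occur only in the $D$ runs that do not start in round $1$. By Lemma~\ref{lem:audit}, they contribute total age at most $D(mk+H_k)$. Adding all contributions and using $H_k\le k$,
\[
\E[\Lambda]\le252H_k\OPT+H_k\min(n,S)+3mkD .
\]
Substituting this into \eqref{eq:first} proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
\citet{fiat1991} show that no randomized algorithm for paging with $k+1$ pages of unit cost has a competitive ratio below $H_k$, whatever its additive constant. This gives $\rho\ge H_k$.

For each additive term and each $\epsilon\in(0,1)$, we construct a distribution over admissible instances. On these instances $\OPT\to0$ uniformly as $\epsilon\to0$, while the expected cost of the algorithm has a lower bound independent of $\epsilon$. That lower bound then also holds for $R$.

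Let $K=mk$, and let $z$ be a page that always costs zero. Given $k$ other pages, called \emph{candidates}, a \emph{cycle} requests $z$ and then each candidate.

\begin{lemma}\label{lem:search}
Let $0\le\eta\le\mu$ with $\mu>0$, and let $L=\lceil K/\mu\rceil$. Suppose that during $L$ cycles the $K$ candidate arms have Bernoulli costs with fixed means at least $\mu$, except that the mean of one arm $J$ is replaced by $\eta$. If $J$ is uniform and independent of the history before these cycles, then the algorithm pays at least $K/12$ in expectation during them. An offline schedule pays at most $L\eta$, apart from loading the candidates once, and ends with all candidates in the cache.
\end{lemma}

\begin{proof}
The offline schedule alternates between $z$ and the page of $J$ in one slot, and keeps the other candidates.

For the algorithm, consider a reference execution in which no mean is replaced. Couple it with the true execution by generating each Bernoulli cost from a common uniform variable. The reference execution is independent of $J$. Since the mean of $J$ is only lowered, the two executions agree until the reference execution first pays one on arm $J$.

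Some candidate is absent when $z$ is served, so every cycle contains a fetch of a candidate. Let $h=\lfloor K/2\rfloor$. In the reference execution, each such fetch costs one with conditional probability at least $\mu$. The waiting time for $h$ successes of probability $\mu$ has mean $h/\mu\le L/2$. By Markov's inequality, at least $h$ candidate fetches cost one with probability at least $1/2$. Given such a reference execution, $J$ differs from the arms of the first $h$ of them with probability at least $1/2$. In that case the true execution also pays $h$. The expected cost is thus at least $h/4\ge K/12$.
\end{proof}

\noindent\textbf{The term $mn$.}
Apply Lemma~\ref{lem:search} with $\mu=\epsilon$ and $\eta=0$ to $\lfloor(n-1)/k\rfloor\ge n/(2k)$ disjoint sets of candidates in turn. Every candidate arm has mean $\epsilon$ at all times, except for one random arm in each set, which has mean zero. A page cannot be fetched online before its first request, so the independence assumption holds. There are no shifts, and $\OPT\le n\epsilon$. Hence $R\ge mn/24$.

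\medskip\noindent\textbf{The term $mkD$.}
Use one set of candidates, with all means initially $\mu_0=\epsilon$. For $h=1,\dots,D$, let $L_h=\lceil K/\mu_{h-1}\rceil$ and $\mu_h=\epsilon/L_h\le\mu_{h-1}$. Stage $h$ lowers the mean of a fresh uniformly random candidate arm to $\mu_h$ and then runs $L_h$ cycles. There are at most $D\le S$ changes in total, and $\OPT\le(k+D)\epsilon$. Lemma~\ref{lem:search} applies to each stage given the earlier ones, so $R\ge mkD/12$.

\medskip\noindent\textbf{The term $S$.}
Use one set of candidates and $r=\lfloor S/K\rfloor$ stages. Set $\mu_r=\epsilon$, and define backwards $L_h=\lceil K/\mu_h\rceil$ and $\mu_{h-1}=\epsilon/L_h$. Stage $h$ has $L_h$ cycles. In it, all candidate arms have mean $\mu_h$, except for a fresh uniformly random arm with mean $\mu_{h-1}$. No mean ever decreases, there are at most $rK\le S$ changes, and $\OPT\le(k+r)\epsilon$. So $R\ge(S-K)/12$. Together with $R\ge mn/24\ge K/24$, this gives $R\ge S/36$.

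\medskip\noindent\textbf{The term $H_k\min(n,S)$.}
We adapt the construction of \citet{fiat1991}. Let $r=\min(n-k,S)\ge\min(n,S)/2$ and $k'=\min(k,\lfloor r/2\rfloor)$. If $k'<\max(2,\sqrt k)$, then $r\le2k'+1$ and $rH_k\le Ck\le Cmn$, so the first construction suffices. Assume from now on that $k'\ge\max(2,\sqrt k)$.

Use $k-k'$ \emph{light} pages, which always cost $\epsilon$, and $r$ \emph{heavy} pages. A heavy page costs zero through model $1$ up to and including the round of its first request, and costs one in all other cases. This gives at most $n$ pages, at most $r\le S$ shifts and no drops.

First request the light pages and $k'$ heavy pages. Then run $r-k'$ stages. A stage starts with $k'$ old heavy pages, which we call \emph{hidden}, and requests one new heavy page. The new page and the light pages are \emph{revealed}. For $h=k',k'-1,\dots,2$, step $h$ requests the $k+1-h$ revealed pages cyclically $\lceil1/\epsilon\rceil$ times. It then requests a uniformly random one of the $h$ hidden pages, which becomes revealed. The last hidden page is never requested again, and the other $k'$ heavy pages pass to the next stage. The offline schedule evicts this last page at the start of the stage, so $\OPT\le k\epsilon$.

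Consider the moment just before the random request of step $h$. If some hidden page is absent, that request costs at least $1/h$ in expectation. If a hidden page has been fetched during the step, the algorithm has already paid one. In the remaining case, all $h$ hidden pages were cached throughout the step. Only $k-h$ slots were then available for the $k+1-h$ revealed pages, so each pass over them cost at least $\epsilon$, and the algorithm has again paid at least one.

Each stage therefore costs at least $H_{k'}-1$ in expectation. Since $k'\ge2$ and $k'^2\ge k$, we have $H_{k'}-1\ge H_{k'}/3\ge H_k/6$. There are at least $r/2$ stages, so $R\ge H_k\min(n,S)/24$.

\medskip
Averaging the four lower bounds on $R$ completes the proof.
\end{proof}

\end{document}
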